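\documentclass{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}

\title[The proximal algorithm for two quadratic objectives]{Failure of Weak Convergence of the Multiobjective Proximal Algorithm for Two Quadratic Objectives in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under a completeness assumption, the vectorial proximal point algorithm converges weakly for convex objectives (Bonnel, Iusem and Svaiter \cite{BIS}) and for pseudoconvex ones (Bento et al.\ \cite{BCLMS}). We show that weak convergence can fail for two quadratic objectives whose Hessians have a single negative eigenvalue between them. The first objective may be any convex quadratic form whose Hessian has nontrivial kernel and nonclosed range. The second has the form $\ell_1\ell_2+\ell_3$ with linear $\ell_i$, and for suitable scalarization weights the iterates are relatively compact and accumulate on a whole segment. The range condition is necessary for such an unconstrained example. If the second objective may have a trace class Hessian, every nonempty, separable, weakly compact, and weakly connected subset of the kernel occurs as the set of weak cluster points. We also construct, for given bounds on the proximal parameters, two quadratic forms on a slab for which no selection rule helps: from a generic starting point outside a cylinder, every sequence generated by the algorithm is bounded and has no weak limit.
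\end{abstract}

\maketitle

\section{Introduction}

In multiobjective optimization, one is given several cost functions $f_1,\dots,f_m$ on a feasible set $\Omega$ and looks for points at which they cannot all be lowered together. We study the vectorial {\em proximal point algorithm} (PPA) of Bonnel, Iusem and Svaiter \cite{BIS}. For $F=(f_1,\dots,f_m)$ defined on a real Hilbert space $\HH$, it passes from $x^k$ to a weak Pareto point of
\begin{equation}\label{sub}
F_k(x):=F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\varepsilon^k
\quad\text{on}\quad
\Omega_k:=\{x\in\Omega: F(x)\preceq F(x^k)\},
\end{equation}
where $\lambda_k>0$ and $\varepsilon^k$ is a unit vector with positive entries. There are usually many such points. A standard way to select one is to solve
\begin{equation}\label{scal}
\min_{x\in\Omega_k}\ \langle z^k,F_k(x)\rangle
\end{equation}
for prescribed weights $z^k\in\R^m_+\setminus\{0\}$.

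For convex $F$ satisfying a completeness assumption, the iterates converge weakly \cite{BIS}. In finite dimensions, Apolin\'ario et al.\ \cite{APO} treated quasiconvex objectives, and Bento et al.\ \cite{B18} proved criticality of cluster points for locally Lipschitz ones. Bento, Cruz Neto, Lopes, Mordukhovich and Silva Filho \cite{BCLMS} then considered nonconvex problems in Hilbert spaces. Their Theorem~5 asserts that weak cluster points are Pareto critical, and their Theorem~6 gives weak convergence of the entire sequence when the objectives are {\em pseudoconvex}.

One may hope to trade pseudoconvexity for algebraic simplicity. For one objective on $\R^n$ this is possible: bounded proximal sequences converge for analytic and semialgebraic functions by the \L ojasiewicz inequality (Attouch and Bolte \cite{AB}). The argument extends to Hilbert spaces whenever such an inequality and some compactness are available; see Simon \cite{Simon} and Bolte et al.\ \cite{BDLM}. The standard examples of bounded gradient trajectories with several cluster points, such as those of Absil et al.\ \cite{AMA} and Pol\'a\v{c}ik and Simondon \cite{PS}, use nonanalytic data. In the convex example of G\"uler \cite{Guler}, only norm convergence fails.

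The first class to test is that of {\em quadratic} objectives with $\Omega=\HH$, and it looks favorable. Weak cluster points of bounded PPA sequences are critical. For a single quadratic, convex or not, these sequences even converge in norm (Proposition~\ref{quad}). This is so although the \L ojasiewicz inequality fails when the Hessian has nonclosed range; see Haraux and Jendoubi \cite{HJ}.

Our aim is to show that weak convergence is lost with a second quadratic objective, however close the pair is to being convex. Let $f_A(x):=\frac12\langle Ax,x\rangle$, where $A$ is any positive semidefinite operator with nontrivial kernel and {\em nonclosed range}. Such forms are the least squares functionals of ill-posed linear equations with nonunique solutions. We find continuous linear functionals $\ell_1,\ell_2,\ell_3$, a starting point, and weights $z^k\to(1,0)$ such that, for
\[
F=(f_A,\ \ell_1\ell_2+\ell_3),\qquad \Omega=\HH,
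\]
the sequence defined by \eqref{scal} is relatively compact and accumulates on a segment. Neither the degree, nor the number of objectives, nor the number of negative eigenvalues can be lowered. More generally, with a suitable quadratic second objective, the iterates follow any prescribed polygonal path in $\ker A$ (Theorem~\ref{main}). This determines exactly which subsets of $\ker A$ can be weak cluster sets. In the opposite direction, if $A$ has closed range, then bounded unconstrained sequences converge whenever the other objectives are polynomials in finitely many linear functionals (Theorem~\ref{closed}).

The weights in Theorem~\ref{main} are chosen for the purpose, so one may ask whether a better selection rule restores convergence for quadratic objectives. Theorem~\ref{all} shows that it does not once $\Omega$ is allowed to be a slab. For given bounds on the parameters, it provides two quadratic forms for which {\em every} PPA sequence from a generic starting point outside a cylinder is bounded and has no weak limit. We know of no earlier example of either kind.

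The mechanism of Theorem~\ref{main} is that each spectral band of $A$ near zero can push the iterate once, in a direction of our choice. A push of length comparable to $\delta$ adds only $\delta^2$ to the squared norm of the starting point. This use of many small moves in fresh orthogonal directions is familiar from the examples of Hundal \cite{Hundal} and Kopeck\'a and M\"uller \cite{KM} on products of projections, where weak convergence survives.

Section~\ref{sec2} fixes the terminology and proves an error bound for polynomial maps. Section~\ref{sec3} recalls the algorithm and collects its basic properties. The three theorems are proved in Section~\ref{sec4}.

\section{Multiobjective optimization and polynomial error bounds}\label{sec2}

For $y,z\in\R^m$, we write $y\preceq z$ if $y_i\le z_i$ for all $i$, and $y\prec z$ if all these inequalities are strict. A point $\bar x$ of a set $S\subset\HH$ is a {\em weak Pareto point} of $F$ in $S$ if no $x\in S$ satisfies $F(x)\prec F(\bar x)$. Throughout, $\Omega\subset\HH$ is nonempty, closed, and convex, and $N(x;\Omega)$ is its normal cone. All objectives below are continuously differentiable, so their limiting and Clarke subdifferentials reduce to the gradient.

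\begin{definition}\label{crit}
A point $\bar x\in\Omega$ is {\em Pareto critical} if there is $\alpha\in\R^m_+$ with $\sum_i\alpha_i=1$ and $0\in\sum_i\alpha_i\nabla f_i(\bar x)+N(\bar x;\Omega)$.
\end{definition}

This is the inclusion used in the convergence analysis of \cite{BCLMS}. It is implied by \cite[Definition~1]{BCLMS}.

A {\em quadratic} is a function $\frac12\langle Ax,x\rangle+\langle u,x\rangle+\mathrm{const}$ whose Hessian $A$ is bounded and self-adjoint. The range of $A$ is nonclosed exactly when $0$ is an accumulation point of its spectrum. A {\em cylindrical polynomial} is a polynomial in finitely many continuous linear functionals.

The following lemma is needed only for Theorem~\ref{closed}. Its proof adapts Kurdyka's curve argument \cite{Kur} to several functions; for $m=1$, compare the sublevel set estimates in \cite{BDLM}. We use standard facts on semialgebraic sets, namely stratification, semialgebraic choice, and Puiseux expansions \cite{BCR}.

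\begin{lemma}\label{eb}
Let $G:\R^n\to\R^m$ be a polynomial map, and let $R>0$. There are $C,\delta>0$ and $\theta\in(0,1]$ such that
\[
\dist\big(z,\{u:G(u)\preceq y\}\big)\le C\sum_{i}\big(G_i(z)^\theta-y_i^\theta\big)
\]
whenever $\|z\|\le R$ and $0\le y_i\le G_i(z)\le\delta$ for all $i$.
\end{lemma}

\begin{proof}
Partition $\R^n$ into finitely many semialgebraic $C^1$ manifolds on which every $G_i$ has constant sign. Let $\Pi_u$ be the orthogonal projection onto the tangent space at $u$ of the piece containing $u$. Let $\Lambda$ be the semialgebraic set of pairs $(u,\alpha)\in\R^n\times\R^m_+$ such that
\[
\|u\|\le R+1,\qquad \alpha_i=0\ \text{ if }G_i(u)\le0,\qquad \Big\|\Pi_u\sum_i\alpha_i\nabla G_i(u)\Big\|\le1 .
\]
If $(u(s),\alpha(s))$ is a semialgebraic curve in $\Lambda$, then for small $s>0$ the curve $u$ is $C^1$, stays in one piece, and satisfies
\begin{equation}\label{curve}
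\sum_i\alpha_i\,(G_i\circ u)'\le\|u'\|.
\end{equation}

We first claim that, for some $\delta_0>0$,
\begin{equation}\label{weakkl}
\sum_i\alpha_iG_i(u)\le1\quad\text{on}\quad\Lambda_0:=\{(u,\alpha)\in\Lambda:\max_iG_i(u)\le\delta_0\}.
\end{equation}
Otherwise there is a semialgebraic curve in $\Lambda$ with $\max_iG_i(u(s))\le s$ and $\sum_i\alpha_iG_i(u)>1$. After replacing $s$ by a high power of $s$, we have $\|u'\|\le1$ near $0$. Each positive function $G_i\circ u$ tends to $0$, so its Puiseux expansion gives $(G_i\circ u)'\ge G_i\circ u$ near $0$. This contradicts \eqref{curve}.

For $0<s\le\delta_0$, put $\psi_i(s):=\sup\{\alpha_i:(u,\alpha)\in\Lambda_0,\ G_i(u)=s\}$, with $\sup\emptyset=0$. This function is semialgebraic, and $\psi_i(s)\le1/s$. Unless it vanishes near $0$, there is a semialgebraic curve in $\Lambda_0$ with $G_i(u(s))=s$ and $\alpha_i(s)\ge\psi_i(s)/2$. By \eqref{curve} and \eqref{weakkl},
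\[
\tfrac12\psi_i\le\|u'\|+\sum_j\big|(\log G_j\circ u)'\big|,
\]
where $j$ runs over the indices for which $G_j\circ u$ is positive and decreasing near $0$. These functions have finite positive limits at $0$, so the right-hand side is integrable near $0$. Hence there are $C_0>0$ and $\theta\in(0,1]$ with $\psi_i(s)\le C_0s^{\theta-1}$ on $(0,\delta_0]$ for all $i$.

Set $C:=2C_0/\theta$, and choose $\delta$ with $Cm\delta^\theta\le1$ and $m\delta^\theta\le\delta_0^\theta$. Given $z$ and $y$, let $u$ minimize
\[
\Phi(u):=\|u-z\|+C\sum_i\max\{G_i(u),y_i\}^\theta
\]
over $\R^n$. From $\Phi(u)\le\Phi(z)$ we get $\|u\|\le R+1$ and $\max_iG_i(u)\le\delta_0$. On the piece containing $u$, the terms with $G_i(u)\le0$ are constant, and the others are maxima of a $C^1$ function and a constant. The optimality condition on this piece yields $(u,\alpha)\in\Lambda_0$ with $\alpha_i=2C_0G_i(u)^{\theta-1}$ whenever $G_i(u)>y_i$. The bound on $\psi_i$ excludes such an index. Thus $G(u)\preceq y$, and $\Phi(u)\le\Phi(z)$ is the required estimate.
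\end{proof}

\section{The proximal point algorithm}\label{sec3}

\subsection{The algorithm}
We always assume that, for some constants $\mu$ and $M$,
\begin{equation}\label{par}
0<\mu\le\lambda_k\varepsilon_i^k\le M\quad\text{for all }i\text{ and }k.
\end{equation}
As $\|\varepsilon^k\|=1$, this is equivalent to the parameter assumptions of \cite[Theorem~5]{BCLMS}.

\medskip
\noindent{\bf Algorithm (vectorial PPA)}\\[0.5ex]
{\em Initialization}: Start from a point $x^0\in\Omega$.\\[0.5ex]
{\em Stopping rule}: Once a Pareto critical point is reached, remain there.\\[0.5ex]
{\em Iterative step}: Otherwise, let $x^{k+1}$ be any weak Pareto point of $F_k$ in $\Omega_k$; see \eqref{sub}.
\medskip

A sequence generated in this way is called a {\em run}. None of our results depends on whether the stopping rule is enforced. The next proposition is standard; compare \cite[Section~3]{BCLMS}.

\begin{proposition}\label{basic}
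For every run and every $k$, we have $F(x^{k+1})\preceq F(x^k)$, and the following hold.
\begin{itemize}
\item[(a)] $\max_i\{f_i(x^k)-f_i(x^{k+1})\}\ge\frac\mu2\|x^{k+1}-x^k\|^2$.
\item[(b)] $\|x^{k+1}-x^k\|\le\|x-x^k\|$ for every $x\in\Omega$ with $F(x)\preceq F(x^{k+1})$.
\item[(c)] There are $\alpha,\beta\in\R^m_+$ with $\sum_i(\alpha_i+\beta_i)=1$ such that $\beta_i=0$ whenever $f_i(x^{k+1})<f_i(x^k)$, and
\[
\lambda_k\langle\alpha,\varepsilon^k\rangle(x^k-x^{k+1})\in\sum_i(\alpha_i+\beta_i)\nabla f_i(x^{k+1})+N(x^{k+1};\Omega).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Everything is clear if the run has stopped, so suppose it has not. A failure of (a) would give $F_k(x^k)\prec F_k(x^{k+1})$. A failure of (b) would give $x\in\Omega_k$ and $F_k(x)\prec F_k(x^{k+1})$.

For (c), assign to $y\in\Omega$ the vector of derivatives at $x^{k+1}$, in the direction $y-x^{k+1}$, of the components of $F_k$ and of those $f_i$ with $f_i(x^{k+1})=f_i(x^k)$. By weak Pareto optimality, the image of $\Omega$ under this affine map misses the open negative orthant. Separating these two convex sets gives $\alpha$ and $\beta$.
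\end{proof}

\subsection{Quadratic objectives}
Here is what holds for quadratic objectives without any convexity.

\begin{proposition}\label{quad}
Let $f_1,\dots,f_m$ be quadratic, let $\Omega=\HH$, and let $\{x^k\}$ be a bounded run. Its set of weak cluster points is nonempty, separable, weakly compact, and weakly connected, and it consists of Pareto critical points. If $m=1$, the run converges in norm.
\end{proposition}

\begin{proof}
Since $F$ is bounded on the run, Proposition~\ref{basic}(a) gives $\sum_k\|x^{k+1}-x^k\|^2<\infty$. The closed convex hull of the run is separable and weakly compact. Its weak topology is induced by a norm weaker than $\|\cdot\|$. The topological assertions thus follow from Ostrowski's classical observation that, in a compact metric space, a sequence whose steps tend to zero has a connected cluster set. The gradients are affine and hence weakly continuous, so criticality follows by passing to the limit in Proposition~\ref{basic}(c).

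Let $m=1$, let $A$ be the Hessian, and suppose that the run does not stop. Translate a critical point to the origin. Then $x^k=(I+A/\lambda_k)x^{k+1}$, and $I+A/\lambda_k$ is positive semidefinite because $F_k$ has a minimizer. If $P$ is the spectral projection of $A$ for $(-\infty,-\tau]$ with $0<\tau<M$, then $\|Px^k\|\le(1-\tau/M)\|Px^{k+1}\|$. Boundedness forces $Px^k=0$. So the run lies in the spectral subspace for $[0,\infty)$, where $x^k=\prod_{j<k}(I+A/\lambda_j)^{-1}x^0$. By dominated convergence, it tends in norm to the projection of $x^0$ onto $\ker A$.
\end{proof}

\begin{remark}
We proved criticality directly because \cite[Theorem~5]{BCLMS} relies on weak-weak closedness of the subdifferential graph, which can fail for Lipschitz functions. For example, if $\{e_k\}$ is orthonormal, the gradients of the norm at the points $e_1+e_k\rightharpoonup e_1$ tend weakly to $e_1/\sqrt2$.
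\end{remark}

\section{Convergence analysis}\label{sec4}

In the first two subsections, $\Omega=\HH$ and $f_A(x)=\frac12\langle Ax,x\rangle$, where $A$ is bounded, self-adjoint, and positive semidefinite.

\subsection{Nonclosed range case}

\begin{theorem}\label{main}
Suppose that $A$ has nonclosed range. Let $V\ne\{0\}$ be a closed subspace of $\ker A$, let $\{p^j\}_{j\ge1}\subset V$, and let $\{\lambda_k\}$ and $\{\varepsilon^k\}$ satisfy \eqref{par} with $m=2$. Then there are a quadratic $g$, whose Hessian is of trace class and has rank at most $2\dim V$, numbers $\sigma_k\in[0,1]$ tending to $0$, and a run $\{x^k\}$ for $F=(f_A,g)$ with the following properties.
\begin{itemize}
\item[(a)] For $z^k=(1,\sigma_k)$, the function $\langle z^k,F_k\rangle$ is strongly convex, and $x^{k+1}$ is its minimizer over $\HH$. In particular, $x^{k+1}$ is the unique solution of \eqref{scal}.
\item[(b)] Both objectives decrease strictly, and no iterate is Pareto critical.
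\item[(c)] There are indices $k_1<k_2<\cdots$ such that, as $j\to\infty$,
\[
\|x^{k_j}-p^j\|\to0\quad\text{and}\quad\max_{k_j\le k\le k_{j+1}}\dist\big(x^k,[p^j,p^{j+1}]\big)\to0 .
\]
\end{itemize}
\end{theorem}

We first set up the construction. Write $f:=f_A$. Call a dyadic interval $B=(h/2,h]$, $h\in2^{\mathbb Z}$, a {\em band} if its spectral subspace for $A$ is nonzero. Since the range is not closed, there are bands with arbitrarily small $h$. Choose a unit vector in the spectral subspace of each band, and let $\nu$ be the sum of the spectral measures of these vectors. The closed $A$-invariant subspace they generate is orthogonal to $\ker A$. By the spectral theorem, we identify it with $L^2(\nu)$ in such a way that $A$ is multiplication by the variable $t$, the chosen vectors are the indicators of the bands, and each band has measure one. We work with points $x=(v,\xi)\in V\oplus L^2(\nu)$, and we extend $g$ to $\HH$ through the orthogonal projection onto this subspace.

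The second objective will have the form
\begin{equation}\label{g}
g(v,\xi)=\langle u(v),\xi\rangle,\qquad u(v)=\sum_nc_nw_n(v)e_n,\qquad c_n>0,\quad\sum_nc_n\le\frac\mu2 .
\end{equation}
Here $e_n$ is the indicator of a band $B_n$, the band $B_{n+1}$ lies to the left of $B_n$, and $w_n$ is an affine function on $V$ whose gradient is a unit vector $-d_n$. The Hessian of the $n$th term has norm $c_n$ and trace norm $2c_n$.

Given $\sigma_k\in[0,1]$, put $\rho_k:=\lambda_k(\varepsilon^k_1+\sigma_k\varepsilon^k_2)\in[\mu,2M]$. Then
\[
\langle(1,\sigma_k),F_k\rangle=f+\sigma_kg+\tfrac{\rho_k}2\|\cdot-x^k\|^2
\]
is strongly convex with modulus $\rho_k/2$. Its minimizer $x^{k+1}$ lies in $V\oplus L^2(\nu)$ and is characterized by
\begin{align}
\rho_k(v^{k+1}-v^k)&=\sigma_k\sum_nc_n\langle e_n,\xi^{k+1}\rangle d_n,\label{veq}\\
\rho_k(\xi^k-\xi^{k+1})&=A\xi^{k+1}+\sigma_ku(v^{k+1}).\label{xieq}
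\end{align}
The task is to steer $v^k$ while keeping both objectives monotone.

\begin{definition}
A {\em configuration} consists of a function \eqref{g} with finitely many terms, say $n$, and $\sum_lc_l<\mu/2$; a point $x^0$ with $\xi^0\in\operatorname{span}\{e_1,\dots,e_n\}$; an integer $K\ge0$; and numbers $\sigma_k\in[0,1]$ vanishing for $k\ge K$. The sequence given by \eqref{veq} and \eqref{xieq} is required to satisfy:
\begin{itemize}
\item[(C1)] $f$ and $g$ decrease strictly along $x^0,\dots,x^K$;
\item[(C2)] the pointwise product $\Gamma^k:=u(v^k)\cdot A\xi^k$ obeys, for $k=K$,
\[
\inf_{B_n}\Gamma^k>0\quad\text{and}\quad\int_{B_n}\Gamma^k\,d\nu>\int_{B_1\cup\dots\cup B_{n-1}}|\Gamma^k|\,d\nu .
\]
\end{itemize}
We call $v^K$ the {\em position} of the configuration.
\end{definition}

Condition (C2) guarantees descent as long as $\sigma_k=0$. Indeed, in that case $v^{k+1}=v^k$, while $\xi^k$ and $\Gamma^k$ are multiplied by the positive decreasing function $\rho_k/(\rho_k+t)$. Since $B_n$ is the leftmost band, (C2) passes from $k$ to $k+1$. Consequently,
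\begin{equation}\label{rest}
f(x^{k+1})<f(x^k)\quad\text{and}\quad\rho_k\big(g(x^k)-g(x^{k+1})\big)=\int\Gamma^{k+1}\,d\nu>0 .
\end{equation}
It follows that $K$ can be enlarged at will. Moreover, $\xi^k\to0$ geometrically, so $f$ and $g$ are positive along the whole sequence.

The next lemma moves the position at the price of one more band. Put $\theta_0:=\mu/(384M)$.

\begin{lemma}\label{push}
Let a configuration, a unit vector $d\in V$, and $\delta,\eta>0$ be given. Then there is a configuration with one more term, marked by tildes, such that
\[
\tilde g=g+c\,w(v)\langle e,\xi\rangle,\qquad\tilde x^0=x^0+\delta e,\qquad\tilde K>K,
\]
and the following hold.
\begin{itemize}
\item[(i)] $c(1+|w(0)|)\le\eta$. Moreover, $\tilde\sigma_k=\sigma_k$ for $k<K$ and $\tilde\sigma_k\le\eta$ for $k\ge K$.
\item[(ii)] For $k\le K$, each of $\|\tilde x^k-x^k-\delta e\|$, $|f(\tilde x^k)-f(x^k)|$, and $|\tilde g(\tilde x^k)-g(x^k)|$ is at most $\eta$.
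\item[(iii)] $\|\tilde v^k-v^K\|\le\delta$ for $k\ge K$, and $\|\tilde v^{\tilde K}-v^K-\theta\delta d\|\le\eta$ for some $\theta\in[\theta_0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $w(v):=2\delta-\langle v-v^K,d\rangle$. Let $e$ be the indicator of a band $B=(h/2,h]$ to the left of the old bands, with $h\le c$. We choose $c$ first and $h$ afterwards. Write $\tilde\xi^k=\zeta^k+\phi^k$, where $\zeta^k$ is supported on the old bands and $\phi^k$ on $B$. With $u$ denoting the old map in \eqref{g}, we have
\begin{equation}\label{split}
f(\tilde x^k)=f(\zeta^k)+f(\phi^k),\qquad
\tilde g(\tilde x^k)=\langle u(\tilde v^k),\zeta^k\rangle+c\,w(\tilde v^k)\langle e,\phi^k\rangle .
\end{equation}
If $\rho_k$ is computed from $\tilde\sigma_k$, then \eqref{xieq} splits into
\begin{align}
\rho_k(\zeta^k-\zeta^{k+1})&=A\zeta^{k+1}+\tilde\sigma_ku(\tilde v^{k+1}),\label{zeta}\\
\rho_k(\phi^k-\phi^{k+1})&=t\phi^{k+1}+c\,\tilde\sigma_kw(\tilde v^{k+1})\quad\text{on }B.\label{phi}
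\end{align}

{\it Step}~1 ({\em The first $K$ iterations}) Set $\tilde\sigma_k:=\sigma_k$ for $k<K$. The points $x^k+\delta e$ satisfy the new optimality equations up to the residual
\[
\delta Ae+\sigma_kc\,\big(w(v^{k+1})e-\delta d\big).
\]
By strong convexity and induction on $k\le K$, we get $\|\tilde x^k-x^k-\delta e\|\le Cc$, with $C$ independent of $c$ and $h$. Solving \eqref{zeta} and \eqref{phi} pointwise, and enlarging $C$, we also get $|\zeta^k-\xi^k|\le Cc$ on the old bands and $|\phi^k-\delta|\le Cc$ on $B$.

We can therefore fix $c$ so small that $c+\sum_lc_l<\mu/2$, $c(1+|w(0)|)\le\eta$, and the following hold for every permitted $h$: assertion (ii); strict decrease of $f$ and $\tilde g$ along $\tilde x^0,\dots,\tilde x^K$; condition (C2) for the old function $g$ at the point $(\tilde v^K,\zeta^K)$; and
\begin{equation}\label{start}
\|\tilde v^K-v^K\|\le\tfrac14\min\{\delta,\eta\},\qquad\delta/2\le\phi^K\le2\delta\ \text{ on }B .
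\end{equation}
From now on $h$ is small, and the constants in $O(\cdot)$ depend on neither $h$ nor $k$.

{\it Step}~2 ({\em The new weights}) Put $N:=\lfloor\mu/(6h)\rfloor$, $\tilde K:=K+3N$, and
\[
\tilde\sigma_k:=\frac{\mu}{24cN}\max\Big\{0,\,1-\frac{|k-K-2N|}{N}\Big\},\qquad k\ge K .
\]
These weights vanish for $K\le k\le K+N$ and for $k\ge\tilde K$. For $k\ge K$ they satisfy
\begin{equation}\label{weights}
\tilde\sigma_k=O(h),\qquad\tilde\sigma_{k+1}-\tilde\sigma_k=O(h^2),\qquad c\sum_{k\ge K}\tilde\sigma_k=\frac\mu{24}.
\end{equation}
In particular, (i) holds and $\tilde\sigma_k\le1$. The resolvents of $A$ are nonexpansive, so
\[
\|\tilde x^{k+1}\|\le\|\tilde x^k\|+O(\tilde\sigma_k)(1+\|\tilde x^{k+1}\|).
\]
By \eqref{weights}, this gives $\tilde x^k=O(1)$. Then \eqref{veq} gives $\tilde v^{k+1}-\tilde v^k=O(h)$ for $k\ge K$.

{\it Step}~3 ({\em The old bands}) On the old bands $A$ is invertible, and the operators $(I+A/\rho_k)^{-1}$ have norm at most some $q<1$ independent of $h$ and $k$. For $k\ge K+N$, put
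\[
r^k:=\zeta^k+\tilde\sigma_{k-1}A^{-1}u(\tilde v^k).
\]
Equation \eqref{zeta} reads $\rho_k(\zeta^k-\zeta^{k+1})=Ar^{k+1}$. Hence, by Step~2,
\[
(I+A/\rho_k)r^{k+1}=\zeta^k+\tilde\sigma_kA^{-1}u(\tilde v^{k+1})=r^k+O(h^2).
\]
Since $r^{K+N}=\zeta^{K+N}=O(q^N)=O(h^2)$, we obtain $r^k=O(h^2)$ for all $k\ge K+N$. Using also $\tilde\sigma_{\tilde K-1}=O(h^2)$, we conclude that
\begin{equation}\label{old}
\zeta^k=O(h)\ \text{ and }\ \zeta^{k+1}-\zeta^k=O(h^2)\ \text{ for }k\ge K+N,\qquad\zeta^{\tilde K}=O(h^2).
\end{equation}
The weights vanish for $K\le k\le K+N$, so \eqref{veq} now gives
\begin{equation}\label{move}
\tilde v^{k+1}-\tilde v^k=\frac{c\,\tilde\sigma_k}{\rho_k}\langle e,\phi^{k+1}\rangle\,d+O(h^2),\qquad K\le k<\tilde K .
\end{equation}

{\it Step}~4 ({\em The new band}) We show by induction that, for $K\le k\le\tilde K$,
\begin{equation}\label{boot}
\delta/8\le\phi^k\le2\delta\ \text{ on }B,\qquad\|\tilde v^k-v^K\|\le\delta .
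\end{equation}
This holds at $K$ by \eqref{start}. Suppose that it holds up to $k<\tilde K$. Summing \eqref{move} up to the iterate $k$, and using $\tilde v^{k+1}-\tilde v^k=O(h)$, we get
\[
\|\tilde v^{k+1}-v^K\|\le\delta/4+\delta/12+O(h)\le\delta .
\]
Hence $\delta\le w(\tilde v^j)\le3\delta$ for $K\le j\le k+1$. By \eqref{phi}, for $K\le j\le k$,
\[
(1-h/\mu)\phi^j-3\delta c\,\tilde\sigma_j/\mu\le\phi^{j+1}\le\phi^j .
\]
Since $(1-h/\mu)^{3N}\ge1/2$, it follows that $\phi^{k+1}\ge\delta/4-\delta/8$. This proves \eqref{boot}.

By \eqref{weights} and \eqref{boot}, the coefficients of $d$ in \eqref{move} add up to a number between $\theta_0\delta$ and $\delta/12$. The errors add up to $O(h)$, and $\tilde v^k$ is constant after $\tilde K$. Together with \eqref{start}, this proves (iii).

{\it Step}~5 ({\em Descent}) Let $K\le k<\tilde K$. By \eqref{phi}, \eqref{move}, and \eqref{boot},
\[
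\phi^k-\phi^{k+1}\ge\frac{h\delta}{32M}\ \text{ on }B,\qquad w(\tilde v^{k+1})\le w(\tilde v^k)+O(h^2).
\]
So in \eqref{split}, the new term of $f$ decreases by at least $\gamma h^2$ and the new term of $\tilde g$ by at least $\gamma h$, where $\gamma>0$ does not depend on $h$ or $k$. For $k<K+N$, the old terms decrease as well, by Step~1 and \eqref{rest}. For $k\ge K+N$, they change by $O(h^3)$ and $O(h^2)$, respectively, by \eqref{old}. Thus (C1) holds for small $h$.

Finally, $\tilde\Gamma^{\tilde K}\ge c\delta^2h/16$ on $B$ by \eqref{boot}, while the integral of $|\tilde\Gamma^{\tilde K}|$ over the old bands is $O(h^2)$ by \eqref{old}. This gives (C2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
{\it Step}~1 ({\em Following the path}) Take any band $B_1$ and any unit vector $d_1\in V$. The choices $c_1=\mu/4$, $w_1(v)=1-\langle v-p^1,d_1\rangle$, $x^0=(p^1,e_1)$, and $K=0$ define a configuration. We extend it in rounds $j=1,2,\dots$.

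Round $j$ starts from a configuration whose position $\bar v$ satisfies $\|\bar v-p^j\|\le2^{-j}$. Enlarge $K$ until $\|\xi^K\|\le2^{-j}$, and put $k_j:=K$. Write $p^{j+1}-\bar v=Ld$ with $L\ge0$ and a unit vector $d\in V$. Choose $\delta>0$ such that
\[
\delta\le2^{-j-2}\quad\text{and}\quad\delta^2+L\delta/\theta_0\le4^{-j}.
\]
Apply Lemma~\ref{push} with these $d$ and $\delta$ repeatedly, until the sum of the numbers $\theta\delta$ exceeds $L$. This takes at most $1+L/(\theta_0\delta)$ applications, so the numbers $\delta^2$ of the round add up to at most $4^{-j}$. In the $s$th application of the round, take $\eta\le2^{-j-2-s}$. The final position is then within $2^{-j-1}$ of $p^{j+1}$, and the next round can start.

We impose one more restriction. In the $n$th application overall, $\eta$ is at most $2^{-n-2}$ times the least decrement in (C1) among the $n$ configurations used as inputs so far.

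{\it Step}~2 ({\em Passage to the limit}) By (i), the series \eqref{g} defines a quadratic $g$ with a trace class Hessian. This Hessian equals $T+T^*$ for an operator $T$ with range in $V$, so its rank is at most $2\dim V$. Each weight $\sigma_k$ is eventually fixed, and the resulting sequence tends to $0$.

The vectors $e_n$ are orthonormal, and the numbers $\delta^2$ and $\eta$ are summable over all applications. Hence (ii) shows that, for each $k$, the $k$th iterates of the configurations converge in norm to a point $x^k=(v^k,\xi^k)$. Equations \eqref{veq} and \eqref{xieq} pass to the limit. By (ii) and the last restriction in Step~1, the sequences $f(x^k)$ and $g(x^k)$ are strictly decreasing. They are nonnegative, and therefore positive.

Thus $x^{k+1}$ belongs to $\Omega_k$ and minimizes $\langle z^k,F_k\rangle$ over $\HH$, so it is a weak Pareto point of $F_k$ in $\Omega_k$. The derivatives of $f$ and $g$ at $x^k$ in the direction $(0,-\xi^k)$ are $-2f(x^k)$ and $-g(x^k)$. Both are negative, so $x^k$ is not Pareto critical. Hence $\{x^k\}$ is a run satisfying (a) and (b).

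{\it Step}~3 ({\em Location of the iterates}) Taking the inner product of \eqref{xieq} with $\xi^{k+1}$ gives
\[
\rho_k\langle\xi^k-\xi^{k+1},\xi^{k+1}\rangle=2f(x^{k+1})+\sigma_kg(x^{k+1})\ge0,
\]
so $\|\xi^k\|$ is nonincreasing. By (ii),
\[
\|\xi^{k_j}\|\le2^{-j}+\Big(\sum_{i\ge j}4^{-i}\Big)^{1/2}+\sum_{i\ge j}2^{-i-2}.
\]
Therefore $\xi^k\to0$ in norm.

Let $k_j\le k\le k_{j+1}$, and consider the last application in round $j$ whose input has $K\le k$. The position of that input is within $2^{-j}+2^{-j-2}$ of the segment $[p^j,p^{j+1}]$. By (iii), the $V$-component of the $k$th iterate of the output is within $\delta$ of that position. By (ii), all later applications move it by at most $2^{-j-1}$. Hence $\dist(v^k,[p^j,p^{j+1}])\le2^{1-j}$. Likewise, (ii) gives $\|v^{k_j}-p^j\|\le2^{1-j}$. This proves (c).
\end{proof}

\begin{corollary}\label{segment}
Let $A$ have nonclosed range, let $d\in\ker A$ be a unit vector, and fix parameters satisfying \eqref{par}. There are continuous linear functionals $\ell_1,\ell_2,\ell_3$ and a relatively compact run for $(f_A,\ell_1\ell_2+\ell_3)$ whose set of cluster points, weak or strong, is $[-d,d]$. The Hessian of the second objective has rank two and exactly one negative eigenvalue.
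\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $V=\R d$ and $p^j=(-1)^jd$. Since $d_n=\pm d$, formula \eqref{g} becomes $g(x)=\langle d,x\rangle\langle u_2,x\rangle+\langle u_3,x\rangle$, where $u_2\ne0$ is orthogonal to $d$. The nonzero eigenvalues of the Hessian are $\pm\|u_2\|$. By (c), the run approaches $[-d,d]$ and accumulates at both endpoints. Its cluster set is connected by Proposition~\ref{quad}.
\end{proof}

Inside $\ker A$, the topological conclusions of Proposition~\ref{quad} cannot be improved.

\begin{corollary}\label{sets}
Let $A$ have nontrivial kernel and nonclosed range, and fix parameters satisfying \eqref{par}. A set $C\subset\ker A$ is the weak cluster set of a bounded run for $(f_A,g)$, with some quadratic $g$, if and only if it is nonempty, separable, weakly compact, and weakly connected. The Hessian of $g$ can be taken of trace class.
\end{corollary}

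\begin{proof}
Necessity is Proposition~\ref{quad}. Conversely, such a set $C$ is a compact connected metric space in its weak topology. Joining the points of finer and finer finite nets by finer and finer chains, we obtain a sequence $\{p^j\}\subset C$ with weak cluster set $C$ and $p^{j+1}-p^j\rightharpoonup0$. Apply Theorem~\ref{main} with $V=\ker A$. By (c), the run is bounded, and $x^k-p^j\rightharpoonup0$ as $j\to\infty$ with $k_j\le k\le k_{j+1}$. So the two sequences have the same weak cluster points.
\end{proof}

\begin{remark}
The runs in Corollaries~\ref{segment} and \ref{sets} remain runs if $\Omega$ is any closed ball containing them in its interior. Both objectives are bounded on this ball, so adding constants makes them positive there. They are also weakly lower semicontinuous, since $f_A$ is convex and the Hessian of $g$ is compact. By weak compactness, every $F$-nonincreasing sequence $\{y^k\}$ in the ball admits a point $y$ of the ball with $F(y)\preceq F(y^k)$ for all $k$. Thus the positivity and completeness assumptions of \cite[Theorem~6]{BCLMS} hold on the feasible set, and only the pseudoconvexity of $g$ is missing.
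\end{remark}

\subsection{Closed range case}

\begin{theorem}\label{closed}
Let $A$ have closed range, and let $f_2,\dots,f_m$ be cylindrical polynomials. Then every bounded run for $F=(f_A,f_2,\dots,f_m)$ with $\Omega=\HH$ satisfies $\sum_k\|x^{k+1}-x^k\|<\infty$, and hence converges in norm.
\end{theorem}

\begin{proof}
Let $Q$ be the orthogonal projection onto $\ker A$. As the range is closed, $\langle x,y\rangle_*:=\langle(A+Q)x,y\rangle$ is an equivalent inner product. The projection $Q$ is orthogonal for it too, and $f_A(x)=\frac12\|x-Qx\|_*^2$. Represent the functionals occurring in $f_2,\dots,f_m$ by vectors for this inner product. Let $E$ be the finite-dimensional span of these vectors and their images under $Q$.

Since $E$ is $Q$-invariant, there is a $*$-orthogonal decomposition $\HH=E\oplus W\oplus W'$ with $W\subset\ker Q$ and $W'\subset\ker A$. For $x=y+\zeta+\zeta'$, put $\pi(x):=(y,\|\zeta\|_*)\in E\times\R$, omitting the last coordinate if $W=\{0\}$. Then $F=\hat F\circ\pi$ for a polynomial map $\hat F$ that is even in this last coordinate. Given $x$ and a point $u$ in the domain of $\hat F$, we can change $y$, and move $\zeta$ along a line through the origin, to obtain $x'$ with
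\[
F(x')=\hat F(u)\quad\text{and}\quad\|x'-x\|_*=\|u-\pi(x)\|.
\]

Put $G:=\hat F-\lim_kF(x^k)$ and $y^k:=G(\pi(x^k))$. The vectors $y^k$ decrease to $0$, and the points $\pi(x^k)$ are bounded. Proposition~\ref{basic}(b) and Lemma~\ref{eb} give, for large $k$ and a constant $C'$,
\[
\|x^{k+1}-x^k\|\le C'\sum_i\big((y_i^k)^\theta-(y_i^{k+1})^\theta\big).
\]
The right-hand side telescopes.
\end{proof}

Combining Theorem~\ref{closed} with Corollary~\ref{segment} gives an exact criterion.

\begin{corollary}
Let $\ker A\ne\{0\}$ and $\Omega=\HH$, and fix parameters satisfying \eqref{par}. The following are equivalent.
\begin{itemize}
\item[(a)] The range of $A$ is closed.
\item[(b)] For every cylindrical polynomial $g$, every bounded run for $(f_A,g)$ converges in norm.
\item[(c)] For all continuous linear functionals $\ell_1,\ell_2,\ell_3$, every bounded run for $(f_A,\ell_1\ell_2+\ell_3)$ converges weakly.
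\end{itemize}
\end{corollary}

The case of an injective $A$ with nonclosed range is not decided here.

\subsection{Arbitrary selection rules}
Let $\HH=\R\times\ell^2$, with points $x=(v,\xi)$, and put
\[
\Omega:=[-1,1]\times\ell^2,\qquad\Omega^*:=\{(v,\xi)\in\Omega:\|\xi\|\ge1\}.
\]

\begin{theorem}\label{all}
Given $0<\mu\le M$, there are continuous quadratic forms $f_1,f_2$ on $\HH$ and a dense $G_\delta$ subset $\mathcal G$ of $\Omega^*$ with the following property. For all parameters satisfying \eqref{par}, every subproblem \eqref{sub} has a weak Pareto point, and every run starting in $\mathcal G$ is bounded and has weak cluster set $[-1,1]\times\{0\}$.
\end{theorem}

\begin{proof}
Multiplying $F$ by a positive constant amounts to rescaling the $\lambda_k$, so we may assume that $\mu=8$. Fix $\tau\in(0,1/10]$ with $2\tau+M\sqrt\tau\le1/5$. By {\em data} we mean a pair $a,b\in\ell^2$ with $a_l\ge0$ for all $l$ and $\|a\|,\|b\|\le\tau$. Given data, put
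\[
f(x):=\frac12\sum_la_l\xi_l^2,\qquad g(x):=\frac12\|\xi\|^2+v\langle b,\xi\rangle,\qquad F=(f_1,f_2):=(f+g,f-g).
\]
The Hessians of $f$ and $g$ have norms at most $\tau$ and $1+\tau$. So the larger of the two components of $F_k-F(x^k)$ is a strongly convex function. Its minimizer over $\Omega$ belongs to $\Omega_k$ and is a weak Pareto point of \eqref{sub}.

{\it Step}~1 ({\em Admissible sequences}) Call a sequence $\{x^k\}\subset\Omega$ {\em admissible} if $x^0\in\Omega^*$ and, for every $k$, we have $F(x^{k+1})\preceq F(x^k)$ and
\begin{equation}\label{adm}
\rho_k(x^k-x^{k+1})\in\nabla(f-\sigma_kg)(x^{k+1})+N(x^{k+1};\Omega)
\end{equation}
for some $\rho_k\in[2,M]$ and $\sigma_k\in[-\frac12,\frac12]$. We show that every run starting in $\Omega^*$ is admissible.

Put $r:=\|\xi^0\|\ge1$. Monotonicity of $F$ means that
\begin{equation}\label{mono}
|g(x^k)-g(x^{k+1})|\le f(x^k)-f(x^{k+1}).
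\end{equation}
Hence $|g(x^k)-g(x^0)|\le f(x^0)\le\tau r^2/2$. The number $s:=\|\xi^k\|/r$ therefore satisfies $|s^2-1|\le3\tau+2\tau s$, which gives
\begin{equation}\label{shell}
r/2\le\|\xi^k\|\le2r .
\end{equation}

Proposition~\ref{basic}(a) gives $\|x^{k+1}-x^k\|\le r\sqrt\tau$. Proposition~\ref{basic}(c) gives \eqref{adm} with $\rho_k=\lambda_k\langle\alpha,\varepsilon^k\rangle\le M$ and with $\sigma_k$ defined by $\alpha_1+\beta_1=(1-\sigma_k)/2$. The $\ell^2$-component of \eqref{adm} then shows that
\[
\tfrac25r|\sigma_k|\le|\sigma_k|\,\|\xi^{k+1}+v^{k+1}b\|\le2\tau r+Mr\sqrt\tau\le r/5 .
\]
So $|\sigma_k|\le1/2$. If $x^{k+1}=x^k$, we may replace $\rho_k$ by $2$. Otherwise some $f_i$ decreases strictly, so $\beta_i=0$, $\alpha_i\ge1/4$, and $\rho_k\ge\mu/4=2$. Thus the run is admissible.

Every admissible sequence satisfies \eqref{mono} and \eqref{shell}. The Hessian of $f-\sigma_kg$ has norm less than $1$, so \eqref{adm} says that $x^{k+1}$ minimizes the strongly convex function $f-\sigma_kg+\frac{\rho_k}2\|\cdot-x^k\|^2$ over $\Omega$. In particular, $x^{k+1}$ is a continuous function of $x^k$, $\rho_k$, $\sigma_k$, and the data. Comparing with $x^k$ and using \eqref{mono}, we get
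\begin{equation}\label{steps}
\sum_k\|x^{k+1}-x^k\|^2\le\tfrac32f(x^0)<r^2/9 .
\end{equation}
In coordinates, the $\ell^2$-component of \eqref{adm} reads
\begin{equation}\label{coord}
(\rho_k+a_l-\sigma_k)\,\xi_l^{k+1}=\rho_k\xi_l^k+\sigma_kv^{k+1}b_l .
\end{equation}

{\it Step}~2 ({\em Stability}) Let $X\subset\Omega^*$ be compact and $O\subset\HH$ open. Suppose that, for given data, every admissible sequence starting in $X$ visits $O$. We claim that there is $\eta>0$ such that the same holds for all data within distance $\eta$ of the given ones and all starting points of $\Omega^*$ within distance $\eta$ of $X$.

Otherwise, take counterexamples with $\eta\to0$. Along a diagonal subsequence, their starting points converge to a point of $X$, and each pair $(\rho_k,\sigma_k)$ converges. By the continuity noted in Step~1, each iterate converges too. The limit is an admissible sequence for the given data that starts in $X$ and avoids $O$, a contradiction.

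{\it Step}~3 ({\em A new coordinate takes over}) We define the data inductively, beginning with $a_1=\tau/2$ and $b_1=0$, and keeping $\|a\|,\|b\|<\tau$ at each stage. Let $n\ge2$, and suppose that $a_l>0$ and $b_l$ have been chosen for $l<n$. Put $\omega:=\min_{l<n}a_l$, write $\xi':=(\xi_1,\dots,\xi_{n-1})$, and consider the compact set
\[
X_n:=\{(v,\xi)\in\Omega^*:\ \|\xi\|\le n,\ \xi_n\ge1/n,\ \xi_l=0\text{ for }l>n\}.
\]
In this step and the next, the data vanish beyond the index $n$. By \eqref{coord}, admissible sequences starting in $X_n$ then stay in $\R\times\R^n$. By \eqref{adm} and \eqref{steps}, every cluster point $(\bar v,\bar\xi,\bar\sigma)$ of $(x^{k+1},\sigma_k)$ satisfies
\begin{equation}\label{limit}
a_l\bar\xi_l=\bar\sigma(\bar\xi_l+\bar vb_l)\ \text{ for all }l,\qquad\bar\sigma\langle b,\bar\xi\rangle\in N(\bar v;[-1,1]).
\end{equation}

First let $a_n=b_n=0$. Then $\xi_n^{k+1}=\rho_k\xi_n^k/(\rho_k-\sigma_k)>0$ for all $k$. We claim that $f(x^k)\to0$. By \eqref{limit},
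\[
2\lim_kf(x^k)=\bar\sigma\big(\|\bar\xi\|^2+\bar v\langle b,\bar\xi\rangle\big),
\]
and the expression in parentheses is positive by \eqref{shell}. If the limit were positive, we would have $\liminf_k\sigma_k>0$ and hence $\xi_n^k\to\infty$, contrary to \eqref{shell}. So every admissible sequence starting in $X_n$ visits the open set
\[
O:=\Big\{(v,\xi):\ \frac12\sum_{l<n}a_l\xi_l^2<\frac\omega{400},\ \xi_n>0\Big\}.
\]
By Step~2, this remains true for all sufficiently small $a_n\ge0$ and $|b_n|$.

{\it Step}~4 ({\em The new coordinate drives $v$ to an endpoint}) Fix such a small $b_n\ne0$ of sign $(-1)^n$. Then fix such a small $a_n>0$ for which also
\[
2n^2a_n\le\frac\omega{400}\quad\text{and}\quad\frac{2a_n(2n+1)}{\omega}<\min\Big\{\frac{|b_n|}3,\frac1n\Big\}.
\]
Consider an admissible sequence starting in $X_n$. From its visit to $O$ onward, we have $f(x^k)<\omega/200$, and hence $\|(\xi^k)'\|<1/10$. By \eqref{shell}, $|\xi_n^k|\ge r/3$ for these $k$. By \eqref{steps}, the sign of $\xi_n^k$ can no longer change.

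Every cluster point therefore has $\bar\xi_n\ge1/3$. The $n$th equation in \eqref{limit} gives $0<\bar\sigma\le2a_n$, and the others give $\omega\|\bar\xi'\|\le2a_n(2n+1)$. Hence $\|\bar\xi'\|<1/n$ and
\[
(-1)^n\langle b,\bar\xi\rangle\ge|b_n|/3-\|\bar\xi'\|>0 .
\]
The inclusion in \eqref{limit} forces $\bar v=(-1)^n$. Thus every admissible sequence starting in $X_n$ visits the open set
\[
O_n:=\Big\{(v,\xi):\ |v-(-1)^n|<\frac1n,\ \sum_{l<n}\xi_l^2<\frac1{n^2}\Big\}.
\]
Let $\eta_n>0$ be given by Step~2 for $X_n$, $O_n$, and the present data. Choose all later entries so small that the final data are at distance less than $\eta_n$ from the present ones.

{\it Step}~5 ({\em Conclusion}) Let $F$ be defined by the final data, and put $U_n:=\{x\in\Omega^*:\dist(x,X_n)<\eta_n\}$. Every run starting in $U_n$ visits $O_n$. Let $\mathcal G$ be the set of points that belong to $U_n$ for infinitely many even $n$ and for infinitely many odd $n$. For each $x\in\Omega^*$ we have $\dist(x,X_n)\to0$. So $\mathcal G$ is a dense $G_\delta$ subset of $\Omega^*$ by Baire's theorem.

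A run starting in $\mathcal G$ is bounded by \eqref{shell}, and it visits $O_n$ for infinitely many $n$ of each parity. The visiting times tend to infinity, because a point with $\xi\ne0$ lies in only finitely many $O_n$. Since the steps tend to zero, the cluster set of $\{v^k\}$ is $[-1,1]$. At a visit to $O_n$,
\[
2f(x^k)\le\tau/n^2+4r^2\sup_{l\ge n}a_l ,
\]
so the nonincreasing sequence $f(x^k)$ tends to $0$. All $a_l$ are positive, and therefore $\xi^k\rightharpoonup0$. Hence the weak cluster set of the run is $[-1,1]\times\{0\}$.
\end{proof}

\begin{remark}
This example does not satisfy the completeness assumption of \cite{BCLMS}: the values $F(x^k)$ tend to a vector $(\gamma,-\gamma)$ with $\gamma>0$, and no $x$ satisfies $F(x)\preceq(\gamma,-\gamma)$. The assumption can be restored by appending a coordinate $\xi_0$ with $a_0=b_0=0$ and starting from a point of $\mathcal G$ with $\xi_0=0$. By \eqref{coord}, every run keeps $\xi_0=0$. It is thus an admissible sequence of the original problem and has the same weak cluster set as above. On the other hand, along any $F$-nonincreasing sequence from $x^0$, inequality \eqref{mono} shows that $g$ tends to some $\gamma\ge g(x^0)-f(x^0)>0$. The point whose only nonzero coordinate is $\xi_0=\sqrt{2\gamma}$ has value $(\gamma,-\gamma)$, which lies below all values of that sequence. After this modification, the starting points are generic only within the hyperplane $\xi_0=0$.
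\end{remark}

\end{document}
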